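# Robust Assignments with Several Failures and Safe Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node-Robust Assignment Problem asks for a cheapest set of machines that can still perform $n$ jobs after a failure. If one machine may fail, the best possible approximation ratio is asymptotically $\ln n$, whether or not some machines are known to be safe. We ask how many simultaneous failures it takes before safe machines make the problem harder.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the answer is five. For a fixed number $k$ of failures and general non-negative costs, the threshold for randomized polynomial-time approximation is $\ln n$ if $k\le 4$, and $\frac53\ln n$ if $k=5$. For larger fixed $k$ it lies between $k^{1-o(1)}\ln n$ and $\lfloor k/2\rfloor\ln n$. Without safe machines it remains $\ln n$ for every $k$.

**Keywords.** assignment problems ◆ bulk-robustness ◆ transversal matroids ◆ approximation thresholds

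## 1 Introduction

A workforce or a machine park often has to absorb several outages at once. Usually only part of it is at risk, because some resources are protected or guaranteed by contract. This paper studies how such knowledge affects the difficulty of planning.

We use the model of Adjiashvili, Bindewald and Michaels [1]. A bipartite graph $G=(U\,\dot\cup\,W,E)$ describes which machines in $W$ can perform which jobs in $U$. A set $X\subseteq W$ is an *assignment* if $G[U\cup X]$ has a matching covering $U$.

**Problem** (Node-Robust Assignment with $k$ failures, $k$-V-RAP).

- *Input:* The graph $G$, a set $V\subseteq W$ of *vulnerable* machines, and costs $c\in\mathbf Q_{\ge0}^W$.
- *Output:* A cheapest $X\subseteq W$ such that $X\setminus F$ is an assignment for every $F\subseteq V$ with $|F|\le k$.

Machines outside $V$ are *safe*, and an instance is *uniform* if $V=W$. We write $n=|U|$ and assume that all instances are feasible.

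For $k=1$, the authors of [1] give a $(\ln n+2)$-approximation and an asymptotically matching lower bound. Their Proposition 3 shows that the lower bound persists on uniform instances. So with one failure, safe machines do not affect approximability. For how many failures does this remain true, and how large can their effect become?

Table 1 gives our answer. Safe machines have no effect on the threshold for up to four failures. They raise it by a factor of exactly $5/3$ at five failures, and by a factor that is almost linear in $k$ as $k$ grows.

| Problem | hardness of approximation | algorithm's guarantee |
|---|---|---|
| $k=1$ | $\ln n$ [1, 2] | $\ln n+2$ [1] |
| $k=2,3,4$ | $\ln n$ [Thm. 5] | $\ln n$ [Thm. 11] |
| $k=5$ | $\frac53\ln n$ [Thm. 5] | $\frac53\ln n$ [Thm. 11] |
| $k\ge6$ | $\max\{\frac53,\,k^{1-o(1)}\}\ln n$ [Thm. 5] | $\lfloor k/2\rfloor\ln n$ [Thm. 11] |
| uniform, any $k$ | $\ln n$ [Prop. 12] | $\ln n+2$ [Prop. 12] |

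*Table 1: Results for fixed $k$. Lower bounds hold up to a factor $1-\varepsilon$ unless $\mathrm P=\mathrm{NP}$. The algorithm of Theorem 11 is randomized, and its guarantees hold up to a factor $1+\varepsilon$ and an additive constant. The term $o(1)$ refers to growing $k$.*

The exact coefficient for $k\ge6$ remains open. Our lower bounds use machines of cost zero and do not apply to unit costs.

Section 2 reviews earlier work. Section 3 contains the main results, first the lower bounds and then the algorithm. Section 4 treats uniform instances.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $x(R)=\sum_{s\in R}x_s$. Constants in $O(\cdot)$ may depend on $k$ and $\varepsilon$, except in estimates of functions of $k$. A path may consist of one node. A node set $Z$ *separates* $Y$ from $F$ if every directed $Y$–$F$ path meets $Z$, possibly in an end node.

## 2 Related work

In matroid terms, $k$-V-RAP asks for a cheapest fault-tolerant spanning set of a transversal matroid. The algorithm of Adjiashvili, Stiller and Zenklusen [3] for bulk-robust matroid bases has a guarantee logarithmic in the rank and the number of scenarios. For fixed $k$ this gives $O(k\log|W|)$. The best lower bound we know of is the one from Set Cover [1, 2], which does not grow with $k$. We show that a nearly linear dependence on $k$ is necessary.

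Bentert et al. [4] and Kundu, Nandi and Saurabh [15] give exact algorithms for fault-tolerant bases, parameterized by the rank and $k$. The latter paper allows costs and safe elements. Laroche et al. [16] study the feasibility of uniform instances. For the analogous problem on graphs with safe and vulnerable edges, Ibrahimpur and Végh [13] obtain an $O(\log n)$-approximation independent of the number of failures. Theorem 5 rules out such a result for assignments unless $\mathrm P=\mathrm{NP}$.

We use several known techniques. The outer reduction follows the Set Cover reductions of Feige [10] and Moshkovitz [17]. Padding sets by a common core comes from the hardness proof for small Hall violators [11]. The Wronskian argument in Lemma 3 is due to Guruswami and Kopparty [12], and its combination with Brascamp–Lieb inequalities follows the work of Brakensiek et al. [5] on list recovery. The analysis of the algorithm uses closest sets [14], important separators [6], and the comparison of two sampling rates known from computational geometry [8].

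## 3 Hardness and approximability of $k$-V-RAP

Both bounds concern small violations of Hall's condition. In Section 3.1 we construct instances in which few jobs give rise to very many such violations, each of which acts as a covering constraint. In Section 3.2 we bound the number of violations that a rounding algorithm has to consider.

### 3.1 Hardness for $k$-V-RAP

Consider a multiset of sets, called *blocks*, whose elements we call *points*. Each block carries a set of *tags* from $[t]\times[N]$. A family of blocks is *deficient* if it has more blocks than it covers points.

A *$(k,t,g)$-gadget* provides, for every $N$ and in time polynomial in $N$, such a system with $O(N^g)$ blocks and the following properties.

- **(G1)** For every $\xi\in[N]^t$ there is a deficient family of $k$ blocks whose tags all have the form $(i,\xi_i)$.
- **(G2)** Every deficient family of at most $k$ blocks has exactly $k$ blocks, and carries a tag with first entry $i$ for every $i\in[t]$.

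We need two known results.

*Label Cover* [9, Cor. 1.4]. An instance of size $\nu$ consists of a bipartite graph, a probability distribution on its edges, and a partial map $\pi_e:[\nu]\to[\nu]$ for each edge $e=(a,b)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(a))=\sigma(b)$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies a random edge with probability at most $\ln^{-3}\nu$.

*Anti-universal sets* [18]. For fixed $q\ge2$ and $h=O(\log\nu)$, one can construct in polynomial time a family $\mathcal B$ of maps $[\nu]\to[q]$ with
$$|\mathcal B|\le\Big(\frac q{q-1}\Big)^h h^{O(\log h)}\log\nu$$
and the following property. For every partial map $\varphi:[\nu]\to[q]$ defined on at most $h$ labels, some $\beta\in\mathcal B$ differs from $\varphi$ on all these labels.

**Lemma 1.** *Suppose that a $(k,t,g)$-gadget exists. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial $(\lambda\ln n+O(1))$-approximation for $k'$-V-RAP, for any fixed $k'\ge k$ and $\lambda<t/g$.*

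*Proof.* It suffices to treat $k'=k$. Indeed, add a vulnerable machine $w$ of cost zero that is adjacent to all jobs. Then $X\cup\{w\}$ tolerates $k+1$ failures if and only if $X$ tolerates $k$.

Take a Label Cover instance, with all edges of positive probability. Let $h=\lceil\gamma\ln\nu\rceil$, where the constants $q$ and $\gamma$ are chosen below, and identify $\mathcal B$ with $[N]$. A *test* is a tuple $(e_1,\dots,e_q)$ of edges $e_j=(a_j,b)$ with a common right end. We construct an instance in three steps.

- **(T1)** Take a separate copy of the gadget for every test and every partition of $[\nu]$ into $t$ consecutive, possibly empty, intervals $J_1,\dots,J_t$.
- **(T2)** Every block becomes a job with a private vulnerable machine. Every point becomes a safe machine adjacent to the blocks containing it. All these machines have cost zero.
- **(T3)** For every left node $a$ and label $\ell$, add a safe machine $(a,\ell)$. Its cost is the probability that a random edge is incident to $a$. It is adjacent to a block if, in the copy of that block, there are a tag $(i,\beta)$ of the block and an index $j$ with
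$$a=a_j,\qquad \pi_{e_j}(\ell)\in J_i,\qquad \beta(\pi_{e_j}(\ell))=j.$$

The construction is polynomial, and
$$\ln n\le \frac{gh}{q-1}+(q+t+o(1))\ln\nu .$$
Given $\varepsilon>0$, choose first $q$ and then $\gamma$ so large that $\ln n\le(1+\varepsilon)gh/q$ for large $\nu$.

*Satisfiable instances.* Let $\sigma$ satisfy all edges. Select all machines of cost zero and the machines $(a,\sigma(a))$, at total cost 1. It suffices to show that any set of at most $k$ jobs has at least as many selected safe neighbors as it has jobs.

By (G2), the points alone provide enough neighbors unless the set is a deficient family of $k$ blocks in one copy. Such a family covers $k-1$ points, since its proper subfamilies are not deficient. Choose $i$ with $\sigma(b)\in J_i$, take a tag $(i,\beta)$ of the family, and put $j=\beta(\sigma(b))$. Then $(a_j,\sigma(a_j))$ is a further neighbor.

*Instances of small value.* Let $X$ have cost at most $(1-\varepsilon)th/q$, and put $X_a=\{\ell:(a,\ell)\in X\}$. Draw a test by taking the right end $b$ of a random edge, and then $q$ independent edges conditioned on ending in $b$. By Markov's inequality, $\sum_j|X_{a_j}|\le th$ holds with probability at least $\varepsilon$.

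Fix $j\ne j'$. Let $\zeta$ be the probability that $X_{a_j}$ and $X_{a_{j'}}$ have size at most $th$ and that their images under $\pi_{e_j}$ and $\pi_{e_{j'}}$ intersect. Label each left node $a$ by a random element of $X_a$. Independently, let each right node draw an incident edge $e'=(a',b)$ and take the image of a random element of $X_{a'}$. Undefined choices are made arbitrarily. This labeling satisfies a random edge with probability at least $\zeta/(th)^2$. Hence $\zeta\le(th)^2\ln^{-3}\nu=o(1)$.

For large $\nu$, some test therefore has pairwise disjoint images $\pi_{e_j}(X_{a_j})$ of total size at most $th$. Let $\varphi$ take the value $j$ on the $j$-th image. Choose the intervals so that each contains at most $h$ labels from the domain of $\varphi$. For each $i$, choose $\xi_i\in\mathcal B$ that differs from $\varphi$ on all these labels in $J_i$.

In the corresponding copy, the $k$ jobs given by (G1) have no selected neighbor from (T3). If their private machines fail, they have fewer than $k$ neighbors left. Thus $X$ is infeasible.

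The gap between the two cases is $(1-\varepsilon)th/q$. It tends to infinity and is at least $\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac tg\ln n$. ∎

**Lemma 2.** *There are a $(1,1,1)$-gadget and a $(5,5,3)$-gadget.*

*Proof.* For the first gadget, take $N$ empty blocks with tags $(1,1),\dots,(1,N)$.

For the second, take three copies $\Omega_1,\Omega_2,\Omega_3$ of $[N]$, and $\Omega_4=[N]^2$. A point $y\in\Omega_i$ with $i\le3$ has the tag $(i,y)$. A point $(y,y')\in\Omega_4$ has the tags $(4,y)$ and $(5,y')$. Blocks inherit the tags of their points. We take two copies of each triple from $\Omega_1\times\Omega_2\times\Omega_3$, and one copy of each pair from $\Omega_i\times\Omega_4$ for $i\le3$. These are $5N^3$ blocks.

A set with $a_i$ points in $\Omega_i$ contains exactly
$$2a_1a_2a_3+(a_1+a_2+a_3)a_4$$
blocks. For $\sum a_i\le4$, this exceeds $\sum a_i$ only when all $a_i$ equal 1, and then it is 5. Both (G1) and (G2) follow. ∎

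For large $k$ we encode $\xi$ by a tensor code, and let each block be the restriction of a codeword to a line. The next lemma will show that different blocks on the same line are almost disjoint.

**Lemma 3.** *Let $d>2g$ and $s=2K$. Let $A$ be a set of $a$ tuples of equal length, where $1\le a\le K$, whose entries are polynomials in $\mathbf Q[x]$ of degree less than $gs$. For $z\in[d]$, let $\psi_z$ map a tuple to its derivatives of orders $0,\dots,s-1$ at $z$. Then*
$$\sum_{z\in[d]}\big(a-|\psi_z(A)|\big)\le4g(a-1)\ln K .$$

*Proof.* We claim that every space $H$ of such tuples with dimension $p\le K$ satisfies
$$\sum_z\dim(H\cap\ker\psi_z)\le2gp. \tag{1}$$
First consider tuples of length one, and let $p\ge1$. The Wronskian of a basis of $H$ is a nonzero polynomial of degree less than $pgs$, and a change of basis only scales it. A basis element in $\ker\psi_z$ gives a column divisible by $(x-z)^{s-p+1}$. So the Wronskian vanishes at $z$ to order at least $\frac s2\dim(H\cap\ker\psi_z)$, and (1) follows.

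For longer tuples, project $H$ to the first entry. The left side of (1) is at most the sum of the corresponding expressions for the image and the kernel. Induction on the length proves (1).

The discrete Brascamp–Lieb inequality [7, Thm. 2.5] states the following. If $\kappa\in[0,1]$ and linear maps $\psi_z$ on a finite-dimensional space satisfy $\dim H\le\kappa\sum_z\dim\psi_z(H)$ for all subspaces $H$, then $|A|\le\prod_z|\psi_z(A)|^\kappa$ for all finite nonempty subsets $A$. By (1), it applies to the span of $A$ with $\kappa=1/(d-2g)$. The inequality of arithmetic and geometric means then gives
$$\sum_z|\psi_z(A)|\ge d\,a^{1-2g/d}\ge da-2ga\ln a .$$
Finally, $a\ln a\le2(a-1)\ln K$. ∎

**Lemma 4.** *Let $m\ge2$, $g\ge1$ and $d$ be integers with $d>8gm^2\ln K$, where $K=md^{m-1}$. Then there is a $(k,g^m,g)$-gadget with $k\le2d^m$.*

*Proof.* Put $s=2K$ and consider polynomials $P\in\mathbf Q[x_1,\dots,x_m]$ of degree less than $gs$ in each variable. For $z\in[d]^m$, let $P\langle z\rangle\in\mathbf Q^{s^m}$ list the partial derivatives at $z$ that have order less than $s$ in each variable. By Hermite interpolation, $P\mapsto(P\langle z\rangle)_{z\in[g]^m}$ is a linear bijection.

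Identify $[t]$ with $[g]^m$, and identify $[N]$ with a subset of $[N_0]^{s^m}$, where $N_0=\lceil N^{1/s^m}\rceil$. Each $\xi\in[N]^t$ defines a polynomial $P_\xi$ by $P_\xi\langle z\rangle=\xi_z$ for $z\in[g]^m$.

The grid $[d]^m$ has $K$ axis-parallel lines. A *word* on a line $\ell$ is a set
$$\{(z,P_\xi\langle z\rangle):z\in\ell\}$$
for some $\xi$. Its tags are its elements with $z\in[g]^m$.

A word lists the values $\psi_1,\dots,\psi_d$ of a tuple of $s^{m-1}$ univariate polynomials of degree less than $gs$, namely the transversal derivatives of $P_\xi$ along $\ell$. It is therefore determined by the $gs^m$ numbers at its first $g$ positions. Each of these is a fixed rational linear form in integers from $[N_0]$, so it takes $O(N_0)$ values. Hence there are $O(N^g)$ words.

**Claim 1.** *A set $\Lambda$ of lines covers at least $\frac dm|\Lambda|$ grid positions. If $|\Lambda|\le K/2$, it covers at least $(\frac dm+\frac d{2m^2})|\Lambda|$.*

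The first statement holds because each position lies on $m$ lines. For the second, let $\eta_i$ be the fraction of the lines in direction $i$ that belong to $\Lambda$. Their mean is $\eta=|\Lambda|/K\le\frac12$. Let $p$ be the fraction of covered positions. The Loomis–Whitney inequality for the uncovered positions gives
$$(1-p)^{m-1}\le\prod_i(1-\eta_i)\le(1-\eta)^m .$$
Hence $1-p\le(1-\eta)(1-\frac\eta{m-1})$, and so $p\ge\eta(1+\frac1{2m})$. This proves the claim.

**Claim 2.** *Any $j\le K$ distinct words cover at least $\frac dmj$ points. The inequality is strict if two of them lie on the same line.*

Let $a_\ell$ be the number of words on $\ell$, and let $\Lambda_i=\{\ell:a_\ell\ge i\}$. Then $\sum_i|\Lambda_i|=j$, and $|\Lambda_i|\le K/2$ for $i\ge2$. At each position, count only the points contributed by a line with maximum $a_\ell$. By Lemma 3, the number of covered points is at least
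$$\sum_z\max_{\ell\ni z}a_\ell-4g\ln K\sum_\ell\max\{a_\ell-1,0\}
=\sum_{i\ge1}\Big|\bigcup\Lambda_i\Big|-4g\ln K\sum_{i\ge2}|\Lambda_i| .$$
By Claim 1, this is at least $\frac dmj+(\frac d{2m^2}-4g\ln K)\sum_{i\ge2}|\Lambda_i|$. The factor in parentheses is positive, which proves the claim.

Now put $\mu=\lfloor d/m\rfloor+1$ and $k=\mu K$, so that $d^m<k\le2d^m$. Add a common core of $k-1-d^m$ new points to every word, and take $\mu$ copies of each resulting set as blocks. The $K$ words of one vector $\xi$ give $k$ blocks on $k-1$ points. This proves (G1).

For (G2), consider a nonempty family of at most $k$ blocks arising from $j$ distinct words. If $j<K$, the family has at most $\mu j$ blocks. By Claim 2, it covers at least
$$k-1-\tfrac dm(K-j)>\mu j-1$$
points, so it is not deficient.

If $j\ge K$, choose $K$ of its words. Together with the core they cover at least $k-1$ points. The family can thus be deficient only if it has $k$ blocks and Claim 2 holds with equality. In that case it has a word on every line, and hence a tag for every $z\in[g]^m$. ∎

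**Theorem 5.** *Unless $\mathrm P=\mathrm{NP}$, $k$-V-RAP with fixed $k$ has no polynomial $(\lambda\ln n+O(1))$-approximation in any of the following cases:*

1. *$k\ge1$ and $\lambda<1$;*
2. *$k\ge5$ and $\lambda<5/3$;*
3. *$k$ is sufficiently large and $\lambda<k\exp(-C\sqrt{\ln k\,\ln\ln k})$, where $C$ is an absolute constant.*

*The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The first two cases follow from Lemmas 1 and 2. For the third, choose
$$m=\Big\lceil\sqrt{\ln k/\ln\ln k}\,\Big\rceil,\qquad d=\big\lfloor(k/2)^{1/m}\big\rfloor,\qquad g=\Big\lfloor\frac d{9m^2\ln k}\Big\rfloor .$$
For large $k$, Lemma 4 applies and gives a gadget for at most $k$ failures. Its ratio $t/g=g^{m-1}$ satisfies
$$\ln g^{m-1}\ge(m-1)\Big(\frac{\ln k}m-O(\ln\ln k)\Big)=\ln k-O\big(\sqrt{\ln k\,\ln\ln k}\big).$$
Now apply Lemma 1. Its proof is a gap reduction, so it also gives the statement on randomized algorithms. ∎

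### 3.2 An approximation algorithm for $k$-V-RAP

We aim for the coefficient
$$\rho_k=\begin{cases}1,&k\le4,\\ 5/3,&k=5,\\ \lfloor k/2\rfloor,&k\ge6.\end{cases}$$

As in [1], we first buy a cheapest assignment $B$ with $|B|=n$, and fix a matching $M$ of $U$ onto $B$. The machines in $S=W\setminus B$ are *spares*. Put $T=V\cap B$, so that $|T|\le n$. We call $Y\subseteq S$ *feasible* if $B\cup Y$ is a feasible solution.

Define a digraph on $W$ with an arc $(w,w')$ whenever $w'\in B\setminus\{w\}$ and $w$ can perform the job matched to $w'$. No arc enters a spare. For $F\subseteq B\cup Y$,
$$(B\cup Y)\setminus F\text{ is an assignment}\iff\text{there are }|F|\text{ disjoint }Y\text{–}F\text{ paths}. \tag{2}$$
Given the paths, move each job on them to the preceding machine. Conversely, the symmetric difference of $M$ and a matching into $(B\cup Y)\setminus F$ contains the required paths.

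A *pair* is a tuple $p=(F,Z)$ with $Z\subseteq W$, $|Z|<k$, $F\subseteq T\cup(V\cap Z)$ and $|F|\le k$. Let $R(p)$ be the set of spares that have a path to $F$ avoiding $Z$. We say that $Y$ *misses* $p$ if $Y\cap R(p)=\emptyset$, that is, if $Z$ separates $Y$ from $F$.

A collection of pairs $(F_i,Z_i)$ is *overfull* if
$$\Big|\bigcup Z_i\Big|<\min\Big\{k,\Big|\bigcup F_i\Big|\Big\}.$$
A feasible $Y$ cannot miss all members of an overfull collection. Otherwise $Z=\bigcup Z_i$ separates $Y$ from a set $F\subseteq\bigcup F_i$ of size $|Z|+1\le k$. Delete the spares outside $Y$ from both sets. They lie on no path from $Y$, and those in $F$ also belong to $Z$. The remaining sets contradict (2).

Fix an integer $L>2k$ and put $\delta=k/L$. A list of $L$ pairs, with repetitions allowed, is *crowded* if any $k$ of its entries include an overfull collection. A feasible $Y$ misses fewer than $k$ entries of such a list. Hence the following linear program of polynomial size is a relaxation:
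$$\min\Big\{\sum_{s\in S}c_sx_s:\ x\in[0,1]^S,\ \ \sum_{i=1}^Lx(R(p_i))\ge L-k\ \text{ for every crowded list }(p_i)\Big\}. \tag{3}$$

> **Algorithm 1.**
> 1. Compute a cheapest assignment $B$ with $|B|=n$.
> 2. Compute an optimal solution $x$ of (3).
> 3. Set $\alpha=\rho_k\ln n/(1-2\delta)+\alpha_0$ for a sufficiently large constant $\alpha_0$.
> 4. Form $Y_\alpha$ by selecting each spare $s$ independently with probability $1-e^{-\alpha x_s}$.
> 5. Return $B\cup Y_\alpha$.

Call a pair *light* if $x(R(p))<1-\delta$, and *heavy* otherwise. By (3), no crowded list consists of light pairs only.

There are too many heavy pairs for a union bound of the desired strength. We will instead certify infeasibility by special heavy pairs, of which any one set $Y$ exhibits only $O(n^{\rho_k})$.

Call $Z$ *closest to $Y$* if $Z$ is the only set of at most $|Z|$ nodes that separates $Y$ from $Z$.

**Lemma 6.** *Let $Z$ be closest to $Y$, with $|Z|<k$. Then every subset of $Z$ is closest to $Y$. Moreover, there is $Y'\subseteq Y$ with $|Y'|\le k^2$ such that $Z$ is closest to every superset of $Y'$.*

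*Proof.* Let $I\subseteq Z$, and let $I'$ separate $Y$ from $I$ with $|I'|\le|I|$. Then $I'\cup(Z\setminus I)$ separates $Y$ from $Z$, so it equals $Z$. Hence $I'=I$.

For $z\in Z\cap Y$, take the trivial path at $z$. For $z\in Z\setminus Y$, every separator of $Y$ from $Z$ that omits $z$ has more than $|Z|$ nodes. By Menger's theorem, we can take $|Z|+1$ paths from $Y$ to $Z$ that pairwise share no node other than $z$. Let $Y'$ consist of the first nodes of all these paths. Any set $Z'\ne Z$ with $|Z'|\le|Z|$ omits some $z\in Z$, and so avoids one of the paths chosen for $z$. ∎

For a pair $(F,Z)$ and $f\in F$, the *trace* $Z_f$ is the set of all $z\in Z$ that have a path to $f$ meeting $Z$ only in $z$. In particular, $Z_f=\{f\}$ if $f\in Z$. A path to $f$ avoids $Z$ if and only if it avoids $Z_f$.

A *circuit* is a pair $C=(F,Z)$ with $|F|=|Z|+1$ and
$$\Big|\bigcup_{f\in F'}Z_f\Big|\ge|F'|\qquad\text{for all }F'\subsetneq F. \tag{4}$$
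It is *visible* for $Y$ if $Y$ misses it and $Z$ is closest to $Y$. Every circuit is heavy, because $L$ copies of it form a crowded list.

**Lemma 7.** *If $Y$ is infeasible, then some circuit is visible for $Y$.*

*Proof.* Take an inclusion-minimal $F\subseteq V\cap(B\cup Y)$ with $|F|\le k$ for which the paths in (2) do not exist. There are $|F|-1$ disjoint $Y$–$F$ paths, and every minimum separator consists of one node from each. Choose such a separator $Z$ that minimizes the sum of the positions of its nodes on these paths.

A set of at most $|Z|$ nodes that separates $Y$ from $Z$ also separates $Y$ from $F$. It meets each of the paths no later than $Z$ does, so it equals $Z$. Thus $Z$ is closest to $Y$.

Since $F\cap Y\subseteq Z$, the tuple $(F,Z)$ is a pair. For $F'\subsetneq F$, the union of the traces separates $Y$ from $F'$. So (4) follows from the minimality of $F$. ∎

Let $\Gamma(C)$ be the graph on $Z$ in which two nodes are adjacent if they lie in a common trace. When we count the traces of one circuit, we count one for each $f\in F$.

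**Lemma 8.**

*(a) In a circuit $C=(F,Z)$, every node of $Z$ lies in at least two traces, $\Gamma(C)$ is connected, and $Z$ is the union of at most $\lfloor|F|/2\rfloor$ traces.*

*(b) Fix $Y$. Over all visible circuits, each node $f$ has at most $4^k$ different traces. The family $\mathcal H$ of all subsets of these traces has size $O(n)$.*

*Proof.* (a) Fix $f_0\in F$. By (4) and Hall's theorem, there is a bijection $\phi:Z\to F\setminus\{f_0\}$ with $z\in Z_{\phi(z)}$ for all $z$. We grow a tree from $f_0$. While its node set $F'$ is not all of $F$, the traces of $F'$ contain at least $|F'|$ nodes, but only $|F'|-1$ nodes are mapped into $F'$. So there are $f\in F'$ and $z\in Z_f$ with $\phi(z)\notin F'$. Join $f$ to $\phi(z)$ by an edge labeled $z$.

We obtain a spanning tree on $F$ whose edges correspond to the nodes of $Z$, each lying in the traces of both ends. This gives the first two statements. For the third, take the smaller color class of the tree.

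(b) We use the following bound [6]. In a digraph, an inclusion-minimal $r$–$f$ separator $I$ with $r,f\notin I$ is *important* if no such separator of size at most $|I|$ leaves a strictly larger set of nodes that can reach $f$. There are at most $4^j$ important separators of size at most $j$.

Add a node $r$ with arcs to $Y$. Let $I\ne\{f\}$ be the trace of $f$ in a visible circuit. Then $I$ is an $r$–$f$ separator, and it is closest to $Y$ by Lemma 6. Let $I'$ be an $r$–$f$ separator with $|I'|\le|I|$, such that every node reaching $f$ without meeting $I$ also reaches $f$ without meeting $I'$. By the definition of a trace, a $Y$–$I$ path avoiding $I'$ could be continued to $f$ without meeting $I'$. So $I'$ separates $Y$ from $I$, and hence $I'=I$. Thus $I$ is minimal and important, and $f$ has at most $4^{k-1}+1$ traces.

If $f\notin T$, its trace is $\{f\}$. By (a), this is contained in the trace of another node, which must belong to $T$. Hence $|\mathcal H|=O(|T|)$. ∎

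The *atoms* of a circuit $C=(F,Z)$ are the pairs $(\{f\},Z_f)$ with $f\in F$. For $Q\subseteq Z$, put
$$C[Q]=(\{f\in F:Z_f\subseteq Q\},\,Q).$$
Each of these pairs $p$ satisfies $R(p)\subseteq R(C)$.

Call $C$ *square* if $\Gamma(C)$ is a 4-cycle with at most one chord. For each square circuit, fix a cyclic labeling $a,z,b,z'$ with $z,z'$ non-adjacent, as follows.

- If there is a chord, let $z$ lie in at least as many traces as $z'$.
- Otherwise four traces are the four edges. The fifth is nonempty by (4), and we choose the labels so that it is $\{a\}$ or $\{a,z\}$. Again $z$ lies in at least as many traces as $z'$.

The *witness* of $C$ is the first heavy pair in the following list, with ties broken in a fixed way:

1. the atoms of $C$;
2. the pairs $C[Q]$, where $Q$ is an edge of $\Gamma(C)$;
3. the pair $C[\{a,b,z\}]$, if $C$ is square;
4. $C$ itself.

The witness depends on $x$, but not on $Y$.

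**Lemma 9.** *For every $Y$, the circuits visible for $Y$ have $O(n^{\rho_k})$ different witnesses.*

*Proof.* A heavy atom $(\{f\},Z_f)$ has $f\notin Z$, and so $f\in T$. By Lemma 8(b), there are $O(n)$ witnesses of type 1. From now on we consider only visible circuits whose atoms are all light.

For any set $I$ with $|I|<k$, fewer than $L$ pairs $(\{f\},I)$ are light, since $L$ of them would form a crowded list. Consequently,
$$\text{for each set }Q\text{, only }O(1)\text{ pairs arise as }C[Q]. \tag{5}$$
It therefore suffices to count the sets $Q$. In particular, there are $O(n)$ witnesses of type 2.

Let $P$ be a set with $|P|+2<k$, and let $z\notin P$. For a circuit $C=(F,Z)$ with $P\cup\{z\}\subseteq Z$, put
$$F^0=\{f\in F:Z_f\subseteq P\},\qquad F^1=\{f\in F:z\in Z_f\subseteq P\cup\{z\}\}.$$
We say that $P$ *determines* $z$ if, for some circuit under consideration, $C[P\cup\{z\}]$ is light and
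$$|F^0|+2|F^1|\ge|P|+3. \tag{6}$$

**Claim.** *Each such set $P$ determines $O(1)$ nodes.*

For each determined node $z$, fix a suitable circuit, with sets $F^0_z$ and $F^1_z$. By (5), there are $O(1)$ possibilities for $F_z^0$. By Lemma 8(b), each $f$ belongs to $O(1)$ of the sets $F_z^1$. If sufficiently many nodes are determined, we can thus choose $L$ of them for which the sets $F_z^0$ coincide and the sets $F^1_z$ are pairwise disjoint and of equal size. By (6), any two of the corresponding pairs are overfull. They form a crowded list of light pairs, which is impossible. This proves the claim.

It remains to count witnesses of types 3 and 4. For these, $C[Q]$ is light for every edge $Q$ of $\Gamma(C)$. If $|Z|\ge3$, we therefore have the following rule:

> $(*)$ If $uv$ is an edge of $\Gamma(C)$, and two traces contain $v$ and lie in $\{u,v\}$, then $\{u\}$ determines $v$.

By Lemma 8(a), this applies whenever $v$ is a leaf of $\Gamma(C)$. Let $H$ be the graph formed by the two-element sets in $\mathcal H$. We use the standard fact that a graph with $O(n)$ edges has $O(n^{3/2})$ triangles.

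**Case 1: $|Z|\le3$.** There are $O(n)$ sets $Z\in\mathcal H$. If $Z\notin\mathcal H$, then $|Z|=3$ and all four traces have size one or two. If $\Gamma(C)$ is a path, $(*)$ applies to a leaf. If it is a triangle, three traces are its edges, and $(*)$ applies to a node of the fourth trace. In both cases $Z$ consists of an edge of $H$ and a node determined by one of its ends. This gives $O(n)$ sets.

**Case 2: $|Z|=4$ and $\Gamma(C)$ has a leaf.** Either $\Gamma(C)$ is a triangle with a pendant edge, or it is a tree, in which case deleting two leaves yields an edge. By $(*)$, there are $O(n^{3/2})$ sets $Z$.

**Case 3: $C$ is square.** If there is no chord, then $\{z\}$ determines $a$ by $(*)$. Since $zb$ is an edge of $H$, only $O(n)$ sets $\{a,b\}$ arise in this way. Add them to $H$ as edges.

With or without a chord, $\{a,b,z\}$ and $\{a,b,z'\}$ are now triangles in a graph with $O(n)$ edges. So there are $O(n^{3/2})$ witnesses of type 3. If $C[\{a,b,z\}]$ is light, take $P=\{a,b\}$. No trace contains both $z$ and $z'$, and $z$ lies in at least as many traces as $z'$. Hence $|F^0|+2|F^1|\ge5$, and $P$ determines $z$. This leaves $O(n^{3/2})$ sets $Z$.

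**Case 4: $\Gamma(C)=K_4$.** Five traces cover six edges, so some trace has at least three nodes. Thus $Z$ consists of a triple from $\mathcal H$ and a node $v$ adjacent in $H$ to all of it. There are $O(n^{2/3})$ nodes $v$ of degree greater than $n^{1/3}$, and each contributes $O(n)$ sets. The other nodes contribute at most
$$\sum_v\deg(v)^3\le n^{2/3}\sum_v\deg(v)$$
sets. Both totals are $O(n^{5/3})$.

**Case 5: $|Z|\ge5$.** Lemma 8 gives $O(n^{\lfloor k/2\rfloor})$ sets $Z$.

Cases 2–4 cover all connected graphs on four nodes. Since $|Z|<k$, they occur only for $k\ge5$, and Case 5 occurs only for $k\ge6$. ∎

**Lemma 10.** *For $\alpha\ge1$, the set $Y_\alpha$ is infeasible with probability $O\big(n^{\rho_k}e^{-(1-2\delta)\alpha}\big)$.*

*Proof.* Fix a heavy pair $p$ and put $R=R(p)$. Let $\mathcal E_p$ be the family of all $Y$ for which some visible circuit has witness $p$. Every $Y\in\mathcal E_p$ is disjoint from $R$. By Lemma 6, it also has a subset $Y'$ of size at most $k^2$ such that all sets between $Y'$ and $Y$ belong to $\mathcal E_p$.

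We can generate $Y_1$ from $Y_\alpha$ by keeping each element $s$ independently with probability
$$\frac{1-e^{-x_s}}{1-e^{-\alpha x_s}}\ge\frac1\alpha .$$
It follows that $\Pr[Y_1\setminus R\in\mathcal E_p]\ge\alpha^{-k^2}\Pr[Y_\alpha\setminus R\in\mathcal E_p]$. The choices inside and outside $R$ are independent, so
$$\Pr[Y_\alpha\in\mathcal E_p]=e^{-\alpha x(R)}\Pr[Y_\alpha\setminus R\in\mathcal E_p]
\le\alpha^{k^2}e^{-(\alpha-1)x(R)}\Pr[Y_1\in\mathcal E_p].$$
Here $x(R)\ge1-\delta$, and Lemma 9 gives $\sum_p\Pr[Y_1\in\mathcal E_p]=O(n^{\rho_k})$. By Lemma 7, every infeasible set lies in some $\mathcal E_p$. Summing over $p$ and using $\alpha^{k^2}=O(e^{\delta\alpha})$ proves the lemma. ∎

**Theorem 11.** *For fixed $k$ and $\varepsilon>0$, there is a randomized polynomial algorithm for $k$-V-RAP that returns a feasible solution whose cost, with high probability, is at most $(\rho_k+\varepsilon)\ln n+O(1)$ times the optimum.*

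*Proof.* Let $\mathrm{OPT}$ be the optimal cost. Then $c(B)\le\mathrm{OPT}$. The spares in an optimal solution form a feasible set, so the value of (3) is also at most $\mathrm{OPT}$. Hence the expected cost of $Y_\alpha$ is at most $\alpha\,\mathrm{OPT}$.

By Markov's inequality, $c(Y_\alpha)\le\alpha\,\mathrm{OPT}/(1-\delta)$ with probability at least $\delta$. By Lemma 10, a sufficiently large $\alpha_0$ makes the probability of infeasibility at most $\delta/2$. With probability at least $\delta/2$, Algorithm 1 therefore returns a feasible solution with ratio
$$\frac{\rho_k\ln n}{(1-\delta)(1-2\delta)}+O(1).$$
For large $L$ this is the claimed bound. As $k$ is fixed, feasibility can be tested in polynomial time. Repeat the algorithm and output the cheapest feasible result, or $W$ if there is none. ∎

## 4 Hardness and approximability of uniform $k$-V-RAP

To complete the comparison, we show that the dependence on $k$ disappears without safe machines. This needs only standard covering arguments.

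**Proposition 12.** *Uniform $k$-V-RAP has a polynomial $(\ln n+2)$-approximation, even if $k$ is part of the input. Unless $\mathrm P=\mathrm{NP}$, it has no polynomial $(\lambda\ln n+O(1))$-approximation for any fixed $k\ge1$ and $\lambda<1$. The lower bound extends to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Let $N(J)$ be the neighborhood of a job set $J$. By Hall's theorem, as in [16], a set $X$ is feasible if and only if
$$|N(J)\cap X|\ge|J|+k\qquad\text{for all }\emptyset\ne J\subseteq U. \tag{7}$$

For the lower bound we adapt the reduction of [1]. The elements of a Set Cover instance become jobs, and its sets become machines of cost one. Each job also receives $k$ private machines of cost zero, which we may assume to be selected. Since $k|J|+1\ge|J|+k$, condition (7) holds exactly when the selected sets form a cover. Approximating Set Cover within $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$ [9, Cor. 1.5].

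For the algorithm, buy a cheapest assignment $B$. Let $r_u(X)$ be the maximum size of a matching into $X$ after $k$ further copies of the job $u$ have been added. This is a matroid rank function, and (7) says that $r_u(X)=n+k$ for all $u$. The function
$$\Phi(Y)=\sum_{u\in U}\big(r_u(B\cup Y)-n\big)$$
is integral, monotone and submodular. It satisfies $\Phi(\emptyset)=0$ and $\Phi(\{s\})\le n$, and it attains its maximum $kn$ exactly on the feasible sets $Y$. By Wolsey's theorem [19], the greedy algorithm reaches this maximum at a cost within a factor $1+\ln n$ of the cheapest way to do so. Adding $c(B)\le\mathrm{OPT}$ gives the result. ∎

## References

[1] D. Adjiashvili, V. Bindewald, D. Michaels. Robust assignments with vulnerable nodes. arXiv:1703.06074, 2017.

[2] D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler. Flexible graph connectivity. arXiv:1910.13297, 2019.

[3] D. Adjiashvili, S. Stiller, R. Zenklusen. Bulk-robust combinatorial optimization. *Math. Program.* 149, 2015.

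[4] M. Bentert, F. V. Fomin, P. A. Golovach, L. Morelle. Fault-tolerant matroid bases. ESA 2025.

[5] J. Brakensiek, Y. Chen, M. Dhar, Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. Preprint, 2025.

[6] R. Chitnis, M. Hajiaghayi, D. Marx. Fixed-parameter tractability of directed multiway cut parameterized by the size of the cutset. *SIAM J. Comput.* 42, 2013.

[7] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups. arXiv:1510.04190, 2015.

[8] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[9] I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014; arXiv:1305.1979.

[10] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[11] S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, S. Szeider. Don't be strict in local search! AAAI 2012.

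[12] V. Guruswami, S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.

[13] S. Ibrahimpur, L. A. Végh. An $O(\log n)$-approximation algorithm for $(p,q)$-flexible graph connectivity via independent rounding. IPCO 2025.

[14] S. Kratsch, M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *J. ACM* 67, 2020.

[15] M. Kundu, S. Nandi, S. Saurabh. When elements fail: weighted fault-tolerant matroid bases. arXiv:2611.16333, 2026.

[16] P. Laroche, F. Marchetti, S. Martin, Z. Róka. Bipartite complete matching vertex interdiction problem: application to robust nurse assignment. CoDIT 2014.

[17] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory Comput.* 11, 2015.

[18] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[19] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.
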